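# The Turing degrees of separations in uniform learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A uniform learner turns a description of a class of recursive functions into a learner for that class. Zilles showed that descriptions of finite classes separate the usual inference criteria in this model. We measure the size of these separations.

Let I′ and I be criteria of her hierarchy with I′ ⊄ I. We ask which oracles can compute ordinary I-learners for every uniformly I′-learnable family of non-empty classes of at most k functions. The oracle has to compute ∅″ if k = 1, has to be of PA degree over ∅″ if 1 < k < κ, and has to compute ∅‴ if k ≥ κ. These conditions are also sufficient. The critical size κ is determined for every pair, and a single recursive set of descriptions witnesses each lower bound.

In a few cases with k ≤ 2, where I′ bounds the mind changes and I restricts the intermediate hypotheses, the classification is proved only for oracles computing ∅′. For singleton classes this restriction is unavoidable. As an application, the collapses which Zilles found for freely chosen hypothesis spaces occur exactly when the spaces may be chosen with the help of ∅‴.

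## 1 Introduction

In Gold's model of identification in the limit [3], a learner reads the values of a recursive function and has to converge to a program for it. The demands can be relaxed, for instance to semantic convergence. They can also be tightened, by bounding the number of mind changes or by asking for consistent or total hypotheses. The resulting inference classes form a well-known hierarchy.

Uniform learning asks for a program which constructs learners from descriptions of learning problems. It was studied for functions by Jantke [4] and Zilles [13], and for languages in [1,8]. The main result of Zilles [15] is that the hierarchy of inference classes reappears in uniform learning, and that descriptions of singleton classes witness all its separations. If the hypothesis spaces may depend on the description in an arbitrary way, most separations are still witnessed by classes of at most two functions, but some criteria coincide on finite classes. Zilles also obtained strong separations, whose witnesses can be joined to any family learnable under the more restrictive criterion [14,16].

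These theorems say that certain synthesis problems have no recursive solution. The present paper determines how unsolvable they are. The synthesizer receives an oracle, but the learner it returns must be an ordinary program. This differs from the theory of degrees of inferability [7], where the learner itself consults the oracle. Oracles were used in a related way to measure controller synthesis in [9].

The oracle ∅‴ solves every synthesis problem for finite classes. We show that no separation of the hierarchy can be overcome with less, and we find the least class size at which ∅‴ becomes necessary. For most pairs of criteria this size is 2. If the given learners obey a bound on mind changes, the size is

- 3 for obtaining total, convergently incorrect or consistent hypotheses,
- 4 for obtaining conform hypotheses,
- m + 2 for reducing the bound to m.

Singletons require exactly ∅″. For the sizes in between, exactly the oracles of PA degree over ∅″ suffice.

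The last two statements carry a restriction. Suppose a mind change bound is to be exchanged for one of the four properties of hypotheses just named. For singletons, and in the case of conformity also for classes of at most two functions, we classify only the oracles computing ∅′. For singletons we prove that the classification fails without this assumption.

The same witnesses separate the criteria which coincide for freely chosen hypothesis spaces, as long as those spaces are selected with an oracle not computing ∅‴.

## 2 Preliminaries

### 2.1 Notations

We use standard recursion theory as in [10,12]. A string σ of natural numbers is identified with a function on {0, …, |σ|−1}, and ⊆ denotes inclusion, proper or not. Two partial functions *contradict* each other if they take different values at an argument where both are defined.

Fix an acceptable numbering τ of the partial-recursive functions. Programs are τ-programs unless stated otherwise. We write W_x for the x-th r.e. set and Φ_x^A for the x-th oracle machine with oracle A. Put Fin = {x | W_x is finite}, so that Fin ≡_T ∅″.

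An oracle A ≥_T X is *PA over X* if it computes a path through every infinite X-recursive binary tree. Every oracle computing X′ has this property. We need two further known facts.

**(P1)** If A is PA over X, then from a finite set E and an index of an X-r.e. set V with E ⊄ V, the oracle A computes an element of E \ V.

**(P2)** If X ≤_T A and A computes a total function g of bounded range such that g(x) ≠ Φ_x^X(x) whenever the latter is defined, then A is PA over X. This is the relativized theorem of Friedberg and Jockusch [5].

### 2.2 Hierarchy of learning classes

Let M_0, M_1, … be an acceptable numbering of the learners. These are the partial-recursive functions mapping non-empty strings to numbers or to the sign "?". Except for the criteria Ex_m, the sign "?" counts as undefined.

**Definition 1** Let ψ be a numbering, and let the learner M be defined on all non-empty initial segments σ of the recursive function f. With respect to ψ, the learner M

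- *Bc-learns* f if ψ_{M(σ)} = f for almost all σ;
- *Bc\*-learns* f if ψ_{M(σ)} is a finite variant of f for almost all σ;
- *Ex-learns* f if its outputs converge to a ψ-program for f;
- *Ex_m-learns* f if, after an initial block of signs "?", it outputs numbers which change at most m times and converge to a ψ-program for f.

It *Total-*, *Cons-*, *Conf-* or *Cex-learns* f if it Ex-learns f and every ψ_{M(σ)}, respectively, is total, extends σ, does not contradict σ, or either equals or contradicts f.

A class is learned if each of its members is. If no numbering is named, τ is meant. Let 𝕀 be the set of these criteria, each identified with its family of learnable classes. The inclusions in 𝕀 are exactly those generated by

Ex_0 ⊆ Total ⊆ Cons ⊆ Conf ⊆ Ex ⊆ Bc ⊆ Bc\*,

Total ⊆ Cex ⊆ Ex, Ex_m ⊆ Ex_{m+1} ⊆ Ex;

see [15, Theorem 8]. One learner Bc\*-learns all recursive functions (Harrington, see [2]).

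**Lemma 2**

1. If I ⊆ J, every learner can be effectively converted into one which J-learns all functions that the given learner I-learns.
2. Given indices of a learner, a numbering and a total function f, the oracle ∅″ decides whether f is I-learned, provided I ∉ {Bc, Bc\*}. For I = Bc the oracle ∅‴ decides this.

*Proof.* ad 1. For Ex_0 ⊆ Total and Ex_m ⊆ Ex, replace "?" by a program for 0^∞. For Total ⊆ Cons, test the hypothesis on the input σ, and replace it by a program for σ0^∞ if the test fails. The other generating inclusions need no change.

ad 2. Being defined along f is a Π₂ condition. Given this, convergence is Σ₂. Correctness of the limit, the mind change bounds and the conditions on intermediate hypotheses are Π₂. Success in the sense of Bc is Σ₃. □

Hypotheses in a numbering given by an index can be effectively translated into τ. This preserves every criterion in 𝕀.

## 3 The model of synthesis with an oracle

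### 3.1 Definitions

Let (φ^d) be an acceptable numbering of the two-place partial-recursive functions. Following [15], a number d *describes* its *recursive core*

R_d = {φ^d_i | i ∈ ℕ and φ^d_i is total}.

A set D of descriptions belongs to Uni I if a learner S_d, given effectively in d, I-learns R_d for each d ∈ D. It belongs to res Uni I if this is achieved with respect to φ^d. It belongs to ext Uni I if, for each d ∈ D, this is achieved with respect to some numbering.

The suffix [\*] restricts a class to sets D all of whose cores are finite. The suffix [k] restricts it to sets D with 1 ≤ card R_d ≤ k for all d ∈ D.

**Definition 3** D ∈ Syn^A I iff there is a partial A-recursive function h, defined on all of D, such that M_{h(d)} I-learns R_d for every d ∈ D. We call h a *synthesizer*.

Thus Syn^∅ I = Uni I. The class Syn^A I grows with the degree of A and, by Lemma 2, with I.

Our description sets will be finite unions of ranges of recursive sequences. By padding, each sequence may be taken strictly increasing, so these sets are recursive. A finite union of recursive sets in Uni I′ lies in Uni I′, and the same holds for res Uni I′. We use both remarks without further mention.

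### 3.2 Helpful results

The first tool lets a construction with oracle ∅″ decide which functions enter a core. Put C(x) = 0 if W_x is infinite, and C(x) = 1 + card W_x otherwise. Then C ≡_T ∅″, and the graph of C is Π₂.

A *plan* is a program e without input which uses the oracle C and may execute instructions "launch p". Such an instruction returns the odd number

w = 2⟨e, p, r⟩ + 1,

where r records the run so far, including all oracle answers. We call w a *mark of e*.

For every number w of the displayed form put P_w = φ^p_w, and for even w put P_w = 0^∞. Then P is a numbering. We say that the instruction *launches* P_w, and that it *produces* P_w if this function is total. The launched function may depend effectively on its own mark. For example, a plan which knows a string ρ can launch ρw0^∞.

**Lemma 4** From a plan e one can compute a description d(e) such that φ^{d(e)}_w = P_w for all marks w of e, while φ^{d(e)}_w is finite for all other w. In particular, R_{d(e)} is the set of functions produced by e.

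*Proof.* A number is a mark of e iff its record is a formally correct run of e up to the stated launch and all recorded oracle answers are true. This condition is Π₂. Hence there is a recursive function u such that W_{u(e,w)} is infinite iff w is a mark of e. Let φ^{d(e)}_w(x) = P_w(x) if card W_{u(e,w)} > x, and leave it undefined otherwise. □

Throughout, L is the learner which outputs the last odd entry of its input, or 0 if there is none.

A *team* is a finite set G of indices of learners. A set of functions *I-defeats* G if no M_t with t ∈ G I-learns the whole set.

**Definition 5** An *(I, I′)-attack of size N* is a subroutine for plans with the following properties.

1. Given a team G, it halts after producing at least one and at most N functions, which together I-defeat G. For G = ∅ it produces exactly one function.
2. One fixed learner I′-learns all functions which the subroutine produces in any plan.

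The attack is *direct* if, in every plan e, the learner L I′-learns these functions both with respect to P and with respect to φ^{d(e)}.

**Proposition 6** Suppose there is an (I, I′)-attack of size N. Then there are recursive sets D₂ ∈ Uni I′[N] and D₃ ∈ Uni I′[N+1] such that, for every oracle A,

D₂ ∈ Syn^A I implies ∅″ ≤_T A, and D₃ ∈ Syn^A I implies ∅‴ ≤_T A.

If the attack produces its first function before reading G, then D₃ can be taken in Uni I′[N]. If the attack is direct, or if I′ ∈ {Bc, Bc\*}, both sets can be taken in res Uni I′.

*Proof.* For j = 1, 2, 3 let T_j(y) be the running time of Φ_y on input y with oracle ∅^{(j−1)}. The domain of T_j is ∅^{(j)}. Define plans e(j, y) as follows.

- For j ≤ 2, decide whether y ∈ ∅^{(j)}. If so, attack the team {0, …, T_j(y)}. Otherwise attack the empty team.
- For j = 3, attack the empty team. Then wait for T₃(y) to converge and attack {0, …, T₃(y)}.

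If the attack produces its first function before reading G, the plan for j = 3 uses a single call, and does the waiting when G is first needed.

Let D₂ consist of the descriptions of the plans with j ≤ 2, and D₃ of the descriptions of all these plans. If y ∈ ∅^{(j)}, a synthesizer must satisfy h(d(e(j, y))) > T_j(y). Therefore ∅^{(j)} ≤_T A ⊕ ∅^{(j−1)}. Induction on j gives both implications.

For direct attacks, L is a learner in the restricted model. For Bc and Bc\*, let S be the learner from Definition 5(2). We replace each description d by a description d′ of the same core.

For Bc, let φ^{d′}_{⟨i,n⟩}(x) = τ_i(x) if there is j ≤ n such that τ_i and φ^d_j are defined and equal on 0, …, x, and leave it undefined otherwise. By the pigeonhole principle, a total function of this form equals some φ^d_j. Conversely, if τ_i ∈ R_d, then φ^{d′}_{⟨i,n⟩} = τ_i for all n from the least φ^d-index of τ_i onwards. So R_{d′} = R_d, and the learner σ ↦ ⟨S(σ), |σ|⟩ succeeds.

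For Bc\*, let φ^{d′}_{2i} = φ^d_i, and let φ^{d′}_{2i+1} be τ_i with 0 removed from its domain. The learner σ ↦ 2S(σ) + 1 succeeds. □

The second tool will be used for singleton cores.

**Lemma 7** Let B be r.e. in A but not recursive in A. Let E_0, …, E_r be A-r.e. predicates of y = (y_0, …, y_r). Suppose that E_i(y) holds whenever

y_i ∉ B, and for all j < i both y_j ∈ B and E_j(y).

Then some y ∈ B^{r+1} satisfies all of E_0, …, E_r.

*Proof.* We show by induction on i ≤ r + 1 that for all y_i, …, y_r there are y_0, …, y_{i−1} ∈ B with E_j(y) for all j < i. This is trivial for i = 0.

For the step, fix y_{i+1}, …, y_r. Let V be the set of those y_i for which there are y_0, …, y_{i−1} ∈ B with E_j(y) for all j ≤ i. The set V is r.e. in A. By the induction hypothesis and the assumption, it contains the complement of B. That complement is not r.e. in A, so V meets B. □

## 4 Degrees of the separations

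For I, I′ ∈ 𝕀 with I′ ⊄ I, define the *critical size* κ = κ(I, I′) by the following table.

| given criterion I′ | desired criterion I | κ |
|---|---|---|
| not of the form Ex_n | any | 2 |
| Ex_n | Total, Cex or Cons | 3 |
| Ex_n | Conf | 4 |
| Ex_n | Ex_m (m < n) | m + 2 |

Call (I, I′, k) *exceptional* if the pair belongs to the second or third row and k ≤ κ − 2.

**Theorem 8** Let I, I′ ∈ 𝕀 with I′ ⊄ I, and let k ≥ 1. There is a recursive set D ∈ Uni I′[k] such that the following statements are equivalent for every oracle A. If (I, I′, k) is exceptional, we assume ∅′ ≤_T A.

1. D ∈ Syn^A I.
2. Uni I′[k] ⊆ Syn^A I.
3. The oracle satisfies
   - ∅″ ≤_T A, in case k = 1;
   - A is PA over ∅″, in case 1 < k < κ;
   - ∅‴ ≤_T A, in case k ≥ κ.

If I′ ≠ Total, and k = 1 or k ≥ κ, then D can be taken in res Uni I′.

The singleton separations of [15, Theorems 23(1) and 24(1)] follow from the case k = 1, A = ∅′. Since D is recursive, D ∪ D′ ∈ Uni I′ for every D′ ∈ Uni I′. So the witnesses also give strong separations in the sense of [14].

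Sections 4.1–4.4 prove the theorem.

### 4.1 Upper bounds

If a learner S outputs a number on σ, the *level* of σ is the number of mind changes which S makes along σ.

**Proposition 9** For every A, statement 3 of Theorem 8 implies statement 2. If ∅‴ ≤_T A, then every set of descriptions of finite cores lies in Syn^A I, for all I ∈ 𝕀.

*Proof.* If R_d is non-empty, ∅″ finds a program for some f₀ ∈ R_d. This settles k = 1.

Whether R_d contains a function outside a given finite list of total functions is a Σ₃ question. So ∅‴ finds a complete list for any finite core, together with a length at which the listed functions all differ. This gives an Ex_0-learner, and Lemma 2 gives an I-learner.

Now let 1 < k < κ, so that I′ = Ex_n. Let S = S_d be the given Ex_n-learner for R_d. We compute from S and f₀ a finite list of learners, one of which I-learns R_d. This suffices: by Lemma 2 the set of learners failing on some member of R_d is r.e. in ∅″, uniformly in d, so (P1) applies.

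*Case I = Ex_m, k ≤ m + 1.* For each Z ⊆ {0, …, n} with at most m + 1 elements, take the learner which outputs the latest hypothesis of S whose level lies in Z, or "?" if there is none. It succeeds when Z is the set of final levels of the members of R_d.

*Case I ∈ {Total, Cex, Cons}, k = 2.* By Lemma 2 we may assume I = Total. For each j ≤ n take the following learner. On initial segments of f₀ it outputs the program for f₀. On other strings of level j it follows S. On all remaining strings it outputs a program for 0^∞. It succeeds when j is the final level of the other member of R_d, if there is one.

*Case I = Conf, k ≤ 3.* For a program p, let p̂ compute τ_p(x) if τ_p is defined on 0, …, x, and be undefined at x otherwise. Let z(σ) be a program for σ0^∞. Each of our learners outputs the program for f₀ on initial segments of f₀. On other strings σ it outputs z(σ) if S(σ) = ?. If S(σ) = p, it acts in one of three modes, which is fixed in advance for each level.

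- *Skip:* output z(σ).
- *Trust:* output p̂.
- *Test:* compute τ_{p̂}(0), τ_{p̂}(1), … in order. Output z(σ) at the first disagreement with σ, and output p̂ once all of σ is confirmed.

This gives 3^{n+1} learners. Let g ∈ R_d \ {f₀} reach some level with hypothesis p. There are three possibilities.

- If τ_{p̂} = g, then *trust* and *test* both output the correct program p̂.
- If τ_{p̂} is a finite initial segment of g, then *skip* and *trust* give conform outputs.
- If τ_{p̂} contradicts g, then *skip* and *test* halt with conform outputs.

The final level of g is of the first kind. Thus g excludes one mode at each level it reaches. There are at most two such functions g, so at every level some mode remains. □

### 4.2 Attacks on teams

We begin with the criteria I ∈ {Cex, Cons, Conf}. Fix a team G. A string ρ *spoils* t if there is a non-empty η ⊆ ρ such that M_t(η) is undefined, or its value p satisfies

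- τ_p ⊆ η, in case I = Cex;
- η ⊄ τ_p, in case I = Cons;
- τ_p contradicts η, in case I = Conf.

Then M_t I-learns no total extension of ρ. Let F(ρ) be the set of members of G spoiled by ρ. It grows with ρ and is computable from ∅′. An *even extension* of a string arises by appending even numbers, possibly none.

The individual steps of the next construction adapt the diagonalizations against single learners in [15], including the device of fixing later values to be 0. Here the construction may choose, from a family 𝓜, which subteam to act against.

**Lemma 10** Let I ∈ {Cex, Cons, Conf}. From G, a non-empty string σ₀ and a family 𝓜 of subsets of G, one can compute a program for a partial function H = H(σ₀, 𝓜) ⊇ σ₀ whose further values are even, such that the following holds.

1. Suppose H is total. If I ≠ Conf, there is X ∈ 𝓜 no member of which I-learns H. If I = Conf, there are X ∈ 𝓜 and an even extension ρ of σ₀ such that every member of X which Conf-learns H outputs on ρ a hypothesis contradicting ρ.
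2. Suppose H is not total. Then there is an even extension ρ of σ₀ such that F(ρ) meets every X ∈ 𝓜. Moreover, H = ρ if I = Cex, and H ⊆ ρ if I = Cons.
3. If I = Conf, then H(|σ₀| + 2i + 1) = 0 for all i.

The oracle C decides which of the first two cases holds and finds the objects named in it.

*Proof.* If I = Conf, define the values in (3) at once. Start with σ = σ₀. Repeatedly search for some X ∈ 𝓜 and an *X-step* σ′ from σ. When one is found, let H extend σ′ and replace σ by σ′. The X-steps are the following.

- For Cex: a proper even extension σ′ of σ which contradicts τ_{M_t(σ)} for every t ∈ X.
- For Cons: a string σ′ = σv, with v even, such that M_t(σ) and M_t(σv) are defined and different for every t ∈ X.
- For Conf: a string σ′ = σv0, with v even, for which there is an even v′ ≠ v such that, for every t ∈ X, the values M_t(σ), M_t(σv), M_t(σv′) are defined and

  M_t(σv) = M_t(σ) ⟺ M_t(σv′) = M_t(σ).

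These conditions are r.e.

ad 1. Some X is used infinitely often. For Cex, each of its members outputs infinitely many wrong hypotheses on H. For Cons, each makes infinitely many mind changes.

For Conf, consider an X-step from a string σ so long that all members of X which learn H have converged on σ. Each such t satisfies M_t(σv) = M_t(σ), and hence M_t(σv′) = M_t(σ). This is a program for H, and H(|σ|) = v ≠ v′. Take ρ = σv′.

ad 2. Let σ be the last string reached. It suffices to find ρ such that an X-step from σ exists for every X ⊆ G \ F(ρ).

For Cex take ρ = σ. If t ∉ F(σ), then τ_{M_t(σ)} contradicts σ or is defined at some argument x ≥ |σ|. A sufficiently long extension by a sufficiently large even number contradicts all these hypotheses.

For Cons take ρ = σv, where the even number v differs from all defined values τ_{M_t(σ)}(|σ|) with t ∈ G. If t ∉ F(ρ), then M_t(σ) is defined and M_t(σv) is consistent with σv. So the two hypotheses differ.

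For Conf, assign a type to each even v. The type records, for every t ∈ G, whether M_t(σ) and M_t(σv) are defined and equal, defined and different, or not both defined. There are finitely many types, so two numbers v ≠ v′ have the same type. Take ρ = σv.

By Lemma 2, the oracle C can test all the stated properties. It therefore finds the objects by search. □

**Proposition 11** Let I′ ⊄ I, where I′ is not of the form Ex_n. Then there is an (I, I′)-attack of size 1. It can be taken direct unless I′ ∈ {Total, Bc, Bc\*}.

*Proof.*

• *(I, I′) ∈ {(Cex, Cons), (Cons, Conf), (Conf, Cex)}.* Start with the empty string ρ. Launch H(ρw, {G \ F(ρ)}), where w is the mark of this launch. If this function is total, stop. Otherwise replace ρ by the string from Lemma 10(2) and repeat. Each repetition enlarges F(ρ), so the procedure stops, having produced exactly one function f.

For I = Conf we make two additions. First, the launched function searches in parallel for an even extension η of ρw on which a member of G \ F(ρ) outputs a hypothesis contradicting η. If it finds one, it takes no further steps, and η serves as the next ρ. This also enlarges F(ρ). Second, we append a 0 to the next ρ if necessary, so that the next mark falls on one of the positions in Lemma 10(3).

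Consider the last round. The members of F(ρ) fail on f. The other members fail by Lemma 10(1); for Conf this uses that the parallel search has found nothing.

The value f(0) is odd, all odd values of f are marks, and the last of them is a P-program for f. Let w be an earlier mark in f.

- For I = Cex, the function P_w is exactly the part of f before the next mark. So L is consistent.
- For I = Cons, we have P_w ⊆ f. So L is conform.
- For I = Conf, the function P_w is 0 at the position of the next mark, and thus contradicts f.

Hence the attacks are direct.

• *(Bc, Bc\*).* Call t *silent above σ* if τ_{M_t(η)}(|η|) is undefined for all η ⊇ σ. This property passes to extensions of σ. So there is a non-empty σ such that each t ∈ G is silent either above σ or above no extension of σ. The oracle C finds such a σ and the silent members.

Extend σ recursively, visiting the other members in cyclic order. For the member t, search for an extension η of the current string with τ_{M_t(η)}(|η|) defined, and continue with η followed by a different value. If all members are silent, extend σ by zeros. The resulting function Bc-defeats G, and we launch it. Harrington's learner gives property (2) of Definition 5.

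• *(Ex, Bc).* We use moving anomalies, as in [2,11]. By recursion on card G we enumerate, for non-empty σ, a partial function Q(σ, G) ⊇ σ. It will be undefined on at most card G arguments, and its completion by zeros will Ex-defeat G. Put Q(σ, ∅) = σ0^∞.

For G ≠ ∅, work in rounds, visiting the members t ∈ G in cyclic order. At the start of a round the part enumerated so far is a string η, initially σ. Put x = |η|. Copy the values of Q(η0, G \ {t}) at arguments above x. At each moment, let g be the completion by zeros of the part enumerated so far. The round ends when one of the following is observed:

(i) τ_{M_t(η)}(x) is defined;

(ii) M_t(η) and M_t(η′) are defined and different, for some η′ with η ⊆ η′ ⊆ g.

Then extend the enumerated part to an initial segment of g which covers x and, in case (ii), contains η′. In case (i), however, give x the value τ_{M_t(η)}(x) + 1.

If all rounds end, the function is total, and every t ∈ G errs or changes its mind infinitely often. If the round for t never ends, the completion f equals that of Q(η0, G \ {t}). So f defeats G \ {t} by induction. Beyond η the learner M_t outputs nothing but M_t(η) on f, and this is not a program defined at x. So t fails too.

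The attack launches the completion of Q(σ, G), where σ has one entry, the canonical index of G. The oracle C finds the finitely many gaps and hence a program for this completion. A Bc-learner reads G from the first value and patches Q(σ, G) with the data seen so far.

• *(Ex_m, Total).* Let c_t(σ) be the minimum of m + 2 and the number of different programs which M_t outputs on initial segments of σ. Choose σ maximizing the sum of the c_t(σ) over t ∈ G. Each member has then either exceeded the mind change bound or outputs no new program on any extension of σ. So it Ex_m-learns only finitely many extensions of σ.

Hence some function of finite support defeats G. The oracle C finds one, and we launch it. The functions of finite support are Total-learnable by enumeration [3].

• *(Ex_m, Cons) and (Ex_m, Cex).* Replace each t ∈ G by m + 1 learners. The j-th of them follows M_t on strings of level j and outputs a program for 0^∞ elsewhere. If M_t Ex_m-learns f, then one of these learners Total-learns f. Convert them by Lemma 2 and apply the attack for (Cex, Cons) or (Conf, Cex), respectively.

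Every remaining pair arises from one of the above by decreasing I, or by increasing I′ along Cons ⊆ Conf ⊆ Ex or Cex ⊆ Ex. In the first case convert the team by Lemma 2. In the second case nothing has to be changed. □

Against a bound on mind changes, several functions are used.

**Proposition 12** Let Ex_n ⊄ I. There is a direct (I, Ex_n)-attack

1. of size 2, if I ∈ {Total, Cex, Cons};
2. of size 3, if I = Conf;
3. of size m + 2, producing its first function before reading G, if I = Ex_m.

*Proof.* ad 1 and 2. By Lemma 2 we may assume I ≠ Total. For G = ∅ launch w0^∞. Otherwise call a string *plain* if its first entry is odd and all other entries are even. Put

𝓜 = {G \ F(ρ) | ρ is plain}.

Membership in this finite family is Σ₂, so C computes 𝓜. Launch H = H(w, 𝓜), where the initial string consists of the mark w.

This function is total. Otherwise Lemma 10(2) would give a plain ρ such that F(ρ) meets every member of 𝓜, including G \ F(ρ).

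Take X from Lemma 10(1), and find a plain ρ₁ with X = G \ F(ρ₁). Launch ρ₁w₁0^∞, where w₁ is the new mark. All members outside X fail on this function. If I ≠ Conf, all members of X fail on H. If I = Conf, launch also ρw₂0^∞, with ρ from Lemma 10(1). Then each member of X fails on H or on this third function.

On each produced function L changes its mind at most once, and it converges to the mark of that function.

ad 3. Launch f₀ = w₀0^∞, and stop if G = ∅. Otherwise, for j = 1, …, m + 1, choose η_j ⊆ f_{j−1} which contains the last mark of f_{j−1} and on which every member of G that Ex_m-learns f_{j−1} has converged. Launch f_j = η_j w_j 0^∞.

The functions f_j are distinct, and all η_j are initial segments of f_{m+1}. A member learning all f_j would output m + 2 different programs on f_{m+1}, which is impossible. The learner L needs at most m + 1 ≤ n mind changes. □

### 4.3 Singleton cores with bounded mind changes

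**Proposition 13** For every m there is a recursive set D ∈ res Uni Ex_{m+1}[1] such that D ∈ Syn^A Ex_m implies ∅″ ≤_T A.

*Proof.* List the nodes of the complete (m+2)-ary tree of depth m + 1 as ν_0, …, ν_r, with parents before their children. To the tuples c = (c_0, …, c_{i−1}) with 0 ≤ i ≤ r assign distinct odd codes w_c. Write c|j for (c_0, …, c_{j−1}). Define strings by

η_c = w_c if i = 0, and η_c = η_{c|j} 0^{c_j} w_c if ν_j is the parent of ν_i.

For y ∈ ℕ^{r+1}, let i be the least index below r for which W_{y_i} is infinite, and let i = r if there is none. Put c(y) = (card W_{y_j})_{j<i}.

The relation c = c(y) is Π₂. As in Lemma 4 we obtain a description d_y in which the index w_{c(y)} computes η_{c(y)}0^∞ and all other indices compute finite functions. Let D consist of these descriptions. The learner L shows that D ∈ res Uni Ex_{m+1}[1].

Suppose h is a synthesizer for D and ∅″ ≰_T A. There are a set B, r.e. but not recursive in A, and a recursive function u such that W_{u(z)} is finite iff z ∈ B, and A computes card W_{u(z)} for z ∈ B. If ∅′ ≤_T A, take B = Fin and the identity. Otherwise take B = ∅′, and let W_{u(z)} be the set of stages at which z has not yet entered ∅′.

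For z ∈ ℕ^{r+1} put y_j = u(z_j). Let M be the restriction of M_{h(d_y)} to the strings along which it is defined throughout and outputs at most m + 1 different programs. Then M still learns R_{d_y}. Define an A-r.e. predicate E_i(z) by:

> z_0, …, z_{i−1} ∈ B and, for c = (card W_{y_j})_{j<i}, there is a ≤ card W_{y_i} such that M(η_c 0^a) is a program for an extension of η_c.

If z_0, …, z_{i−1} ∈ B and z_i ∉ B, then the core is {η_c 0^∞} and a is unrestricted, so E_i(z) holds. By Lemma 7 all E_i hold for some z ∈ B^{r+1}.

For this z, label each node ν_i with a program witnessing E_i. The strings of two siblings have equal length and different last entries, so siblings have different labels. Since each inner node has m + 2 children, there is a path from the root to a leaf whose m + 2 labels are distinct. By the bounds on a, the learner M outputs all these labels along a single string. This contradicts the definition of M. □

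**Proposition 14** Let I ∈ {Total, Cex, Cons, Conf}. There is a recursive set D ∈ res Uni Ex_1[1] such that D ∈ Syn^A I implies ∅″ ≤_T A ⊕ ∅′.

*Proof.* By Lemma 2 it suffices to treat Cex and Conf. Replacing A by A ⊕ ∅′, we assume ∅′ ≤_T A. Then Fin is r.e. in A.

In both cases the plan for a parameter y first launches a function P_w, which is built from the string w by appending even numbers. No oracle query precedes this launch, so w is computable from y. If P_w is finite, the plan launches one more function ρw′0^∞, where ρ is an even extension of w and w′ is the new mark. The resulting descriptions d_y form a set D ∈ res Uni Ex_1[1], as L shows. Let h be a synthesizer for D, and write t = h(d_y).

*Case I = Cex.* At stage s, let σ be the current string. If a new element appears in W_y, append 0. Otherwise look for an untreated p ≤ card W_{y,s} such that τ_p(x) converges within s steps for some x with |σ| ≤ x ≤ s. If there is one, extend σ by even numbers so as to contradict τ_p, and call p treated.

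If W_y is infinite, then P_w is total. Otherwise P_w is a string σ\*, and every τ_p with p ≤ card W_y contradicts σ\* or is contained in σ\*. In that case the plan launches σ\*w′0^∞.

Consider the following A-r.e. statement:

> For some non-empty η ⊆ P_w, the program p = M_t(η) satisfies p ≤ card W_y, and τ_p does not contradict P_w.

If W_y is infinite, the final hypothesis on P_w witnesses the statement. If W_y is finite, a witness would satisfy τ_p ⊆ σ\*, which Cex-learning forbids. So the complement of Fin is r.e. in A, and ∅″ ≤_T A.

*Case I = Conf.* Now y = (y_0, y_1, y_2). Enumerate W_{y_0} and W_{y_1} with at most one new element in total per stage. Put G_s = {a | a < card W_{y_0,s}}. Initially all numbers and all finite sets are *unused*. At stage s, with current string σ, apply the first applicable rule, if any. Computations are cut off after s steps.

1. If a new element appears in W_{y_0} or W_{y_1}, append 0 and declare everything unused.
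2. If M_a(σ) and M_a(σ2) are defined and different for some unused a ∈ G_s, append 2 and declare one such a used.
3. If there is an unused Λ ⊆ G_s such that M_a(σ) and M_a(σ2) are defined and equal for all a ∈ Λ, append 0 and declare one such Λ used.

The function P_w is total iff W_{y_0} or W_{y_1} is infinite.

Suppose W_{y_0} has c elements. Put G = {a | a < c} and

Λ(σ) = {a ∈ G | M_a(σ) and M_a(σ2) are defined and equal}.

For Λ ⊆ G, let σ_Λ be the shortest σ with |σ| ≥ c, σ0 ⊆ P_w and Λ ⊆ Λ(σ), if there is one. The oracle ∅′ finds c, decides whether σ_Λ exists, and finds it.

Suppose W_{y_1} is finite too. Then P_w is a string σ\*. Put Λ\* = Λ(σ\*). Call the stages after all applications of rule 1 the *last phase*. In this phase the current string is longer than c. The set Λ\* is used in the last phase, since otherwise σ\* would be extended. Hence σ_{Λ\*} exists. The plan launches

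σ\* 2 w′ 0^∞ if W_{y_2} is infinite, and σ_{Λ\*} 2 w′ 0^∞ otherwise.

Assume ∅″ ≰_T A. We apply Lemma 7 to B = Fin and the following A-r.e. predicates.

- E_0: t < card W_{y_0}, and there is n ≤ card W_{y_0} such that M_t does not take two different values on initial segments of P_w of length at least n.
- E_1: y_0 ∈ Fin, and τ_{M_t(σ_Λ)}(|σ_Λ|) = 0 for every Λ ⊆ G for which σ_Λ exists.
- E_2: y_0, y_1 ∈ Fin, and both M_t(σ\*) and M_t(σ\*2) are defined.

If y_0 ∉ Fin, then M_t learns P_w, so E_0 holds. If y_0 ∈ Fin, E_0 holds and y_1 ∉ Fin, then M_t outputs a program for P_w on all non-empty initial segments of length at least c, so E_1 holds. If y_0, y_1 ∈ Fin and y_2 ∉ Fin, then M_t learns an extension of σ\*2, so E_2 holds.

Hence all three predicates hold for some y ∈ Fin³. By E_0 we have t ∈ G, and t is not used in the last phase. Since rule 2 never extends σ\*, predicate E_2 gives t ∈ Λ\*. Therefore M_t(σ_{Λ\*}2) = M_t(σ_{Λ\*}). By E_1 this hypothesis has value 0 at the last position of σ_{Λ\*}2. So it is not conform, although σ_{Λ\*}2 is an initial segment of the function in the core. This is a contradiction. □

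### 4.4 Cores below the critical size

**Proposition 15** Let Ex_n ⊄ I. There is a recursive set D ∈ Uni Ex_n[2] such that every A ≥_T ∅″ with D ∈ Syn^A I is PA over ∅″.

*Proof.* Take the attack from Proposition 12, and let N be its size. For a team G, let f^G_0, …, f^G_{N−1} list, possibly with repetitions, the functions produced by the plan which only attacks G. Programs for them are computable from G with oracle ∅″. With respect to P, the learner L Ex_n-learns all these functions, and also 0^∞.

Let T₃ be as in the proof of Proposition 6, and put G(y) = {0, …, T₃(y)}. The plan for a pair (x, y) produces 0^∞ and waits for T₃(y) and Φ_x^{∅″}(x) to converge. If the latter has a value j < N, the plan produces f^{G(y)}_j. The descriptions d_{x,y} of these plans form a set D ∈ Uni Ex_n[2]. Let h be a synthesizer for D.

*Case 1. There is x such that h(d_{x,y}) > T₃(y) for all y ∈ ∅‴.* Then ∅‴ ≤_T A, so A is PA over ∅″.

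*Case 2. Otherwise.* Given x, the oracle A finds y ∈ ∅‴ such that t = h(d_{x,y}) lies in G(y). By Lemma 2 it then finds g(x) < N such that M_t does not I-learn f^{G(y)}_{g(x)}. Since M_t learns R_{d_{x,y}}, the computation Φ_x^{∅″}(x) cannot have the value g(x). By (P2), A is PA over ∅″. □

*Proof of Theorem 8.* Statement 2 implies statement 1, and statement 3 implies statement 2 by Proposition 9. It remains to choose D so that statement 1 implies statement 3.

Suppose I′ is not of the form Ex_n. Apply Proposition 6 to the attack of size 1 from Proposition 11. Take D₂ for k = 1, and D₃ for k ≥ 2.

Suppose I′ = Ex_n.

- For k = 1 use Proposition 13 or 14.
- For k ≥ κ apply Proposition 6 to the attack from Proposition 12. The cores of D₃ have at most 3, 4 or m + 2 elements, respectively, which is κ in each case.
- For 1 < k < κ take the union of the set from Proposition 15 and a set which forces ∅″ ≤_T A. If I = Ex_m, Proposition 13 provides the latter set. If I ≠ Ex_m for all m and k = κ − 1, use the set D₂ obtained from Proposition 12. The only remaining case is I = Conf, k = 2. It is exceptional, so ∅′ ≤_T A and Proposition 14 applies.

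The assertion about res Uni I′ is contained in the propositions used. □

### 4.5 The exceptional cases

For singletons, the assumption ∅′ ≤_T A in the exceptional cases cannot be omitted. The proof uses Kumabe's method of bushy trees; see [6].

**Theorem 16** There is an oracle A with ∅′ ≰_T A such that Uni Ex_n[1] ⊆ Syn^A Total for all n.

*Proof.* We first establish a coding statement.

*Claim.* For every set X there are sets Y_e, uniformly recursive in ∅′, and a function q with ∅′ ≰_T q, such that q(e) ∈ Y_e iff e ∈ X.

Define recursively

N_e = (e+1)² b_0 ⋯ b_{e−1} + 1, β(e, i) = (4N_e)^{i+1}, b_e = β(e, e+1).

We consider only strings σ with σ(e) < b_e for all e < |σ|. An *(i, x)-tree above σ* is a finite tree of strings with root σ such that each inner node η has exactly β(|η|, i) children, and Φ_i^η(x) = 0 at each leaf η.

For i ≤ |σ|, the recursion theorem effectively gives a number x(i, σ) which lies in ∅′ iff there is an (i, x(i, σ))-tree above σ. If such a tree exists, fix the first one found.

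For a given e, list the sets of last entries of the children of inner nodes of length e in these fixed trees. A set coming from the tree for (i, σ) has *type* i. Add the set {0, …, b_e − 1}, with type e + 1. The list has at most N_e entries and is computable from ∅′. A set of type i has β(e, i) elements.

Go through the list in order of increasing type. From each set of type i choose two subsets of size

β(e, i)/(2N_e) = 2(4N_e)^i,

disjoint from each other and from all earlier choices. This is possible because the earlier choices use at most (N_e − 1)β(e, i)/N_e numbers. Let Y_e be the union of the first subsets. Then each listed set of type i has more than Σ_{j<i} β(e, j) elements inside Y_e, and more than that many outside Y_e.

We build q by finite extensions, always choosing q(e) ∈ Y_e iff e ∈ X. At step i we have a string σ with |σ| ≥ i. Put x_i = x(i, σ), and call i *active* if x_i ∉ ∅′. We maintain that, for each active j reached so far, there is no (j, x_j)-tree above the current string.

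If there is no such tree above a string of length e, then fewer than β(e, j) of its children have one. So every listed set of type i contains an entry which codes X correctly and preserves the invariant for all active j < i.

If x_i ∈ ∅′, use this to climb the fixed tree for (i, σ) to a leaf. Otherwise i is active, and the invariant for i holds at σ. In both cases append one further entry from the set of type e + 1, where e ≥ i is the current length.

In the end Φ_i^q(x_i) = 0 iff x_i ∈ ∅′. So Φ_i^q is not the characteristic function of ∅′. This proves the claim.

Apply the claim to the set X of all ⟨t, d, j⟩ such that R_d consists of a single function, on which M_t converges after exactly j mind changes. Let A be the graph of q.

Let M_t = S_d be the given Ex_n-learner for a singleton R_d. For each j ≤ n, the value q(⟨t, d, j⟩) and the limit lemma yield an index of a recursive binary sequence a_j. This sequence converges to 1 if j is the final level, and to 0 otherwise.

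The new learner acts as follows. Suppose σ has level j, with hypothesis p, and a_j(|σ|) = 1. Let s be least with a_j(s) = … = a_j(|σ|) = 1. Output a program, depending only on p, j and s, which on input x runs τ_p(x) and in parallel searches for s′ > s with a_j(s′) = 0. It returns τ_p(x) or 0, according to which computation halts first. On all other strings output a program for 0^∞.

If j is the final level, then τ_p is total. Otherwise the search succeeds. So all hypotheses are total. Eventually p, j and s are constant and the search never succeeds, so the learner converges to a correct program. □

### 4.6 Consequences for the choice of hypothesis spaces

Zilles [15, Theorems 29 and 30] proved

ext Uni Bc[\*] = ext Uni Bc\*[\*] and ext Uni Total[\*] = ext Uni Cex[\*] = ext Uni Ex[\*].

We can now say how complicated the choice of hypothesis spaces must be for these equalities to hold. Write D ∈ ext^A Uni I if there are learners S_d, given effectively in d, and a partial A-recursive function g such that, for all d ∈ D, the learner S_d I-learns R_d with respect to φ^{g(d)}.

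**Corollary 17** Let A be any oracle.

1. If ∅‴ ≰_T A and I′ ⊄ I, then Uni I′[κ] \ ext^A Uni I contains a recursive set, which does not depend on A.
2. If ∅‴ ≤_T A, then ext^A Uni I[\*] = ext Uni I[\*] for all I ∈ 𝕀.

In particular, each of the three equalities above holds with ext^A in place of ext iff ∅‴ ≤_T A. When it fails, cores of at most two functions witness the failure.

*Proof.* ad 1. Translating hypotheses into τ shows ext^A Uni I ⊆ Syn^A I. Apply Theorem 8 with k = κ, which is never exceptional.

ad 2. For I = Bc\* use Harrington's learner. Otherwise let S witness D ∈ ext Uni I[\*]. Given d ∈ D, the oracle ∅‴ lists R_d as in Proposition 9. By Lemma 2 it can then search for a number c such that S_d I-learns all listed functions with respect to φ^c. Put g(d) = c. □

## 5 Conclusions

Every separation in the uniform hierarchy for finite cores has the largest possible degree: it is overcome by exactly the oracles computing ∅‴. Differences between the separations appear when the size of the cores is bounded. For example, learners with bounded mind changes can be made conform on non-empty cores of at most three functions by any oracle which is PA over ∅″. Making them consistent on such cores requires ∅‴.

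Three questions remain open here. In the exceptional singleton cases, ∅″ ≤_T A ⊕ ∅′ is necessary and ∅′ ≤_T A is not, but we have no exact description of the successful oracles which do not compute ∅′. We do not know whether the assumption ∅′ ≤_T A is needed for I = Conf and k = 2. Finally, for 1 < k < κ our witnesses are only shown to lie in Uni I′, so the thresholds for res Uni I′ might be different.
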